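# A Short Proof of the Ultrametric Propagator and its Application to Supertrees

Claude

*Autonomous unpublished manuscript*

## Abstract

A rooted species tree can be encoded by the depths at which its pairs of leaves meet. Among the three depths belonging to any three leaves, the least occurs at least twice. Moore and Prosser designed a propagator for this ultrametric constraint, proved that it enforces bounds(Z)-consistency, and deduced that their algorithm CPBuild constructs supertrees in polynomial time. We give shorter proofs of both theorems, for the same algorithms. The consistency proof has two cases, and shows that on interval domains the propagator even achieves generalized arc-consistency. The proof for CPBuild does not use consistency at all. It applies to any set of rooted triples and fans, and hence to any forest whose multifurcations must be preserved. On $n$ species, propagation takes $O(n^4)$ time, and $O(n^2)$ space beyond the storage of the triples and fans.

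## 1. Introduction

A phylogenetic study usually covers a small group of species, so a larger evolutionary history has to be assembled from many overlapping trees. The supertree problem asks for one tree that agrees with all of them, or a report that there is none.

Imperative algorithms for this problem descend from the Build procedure of Aho, Sagiv, Szymanski, and Ullman (1981), and polynomial solvability has long been known (Bryant & Steel, 1995; Ng & Wormald, 1996). Gent, Prosser, Smith, and Wei (2003) gave a declarative model, to which further biological information can be added as constraints. Moore and Prosser (2008) showed that this model can be solved without search. Their Theorem 1 says that a specialised propagator enforces bounds(Z)-consistency. Their Theorem 4 concludes that the resulting algorithm, CPBuild, solves the supertree problem in polynomial time.

Most of their argument goes into the first theorem. It rests on six lemmas and a corollary, with four configurations of lower bounds and four of upper bounds, the latter treated in seven branches. We make two simplifications. First, we name the variables by their *lower* bounds even while analysing the upper bounds. A single comparison then determines what the propagator does and exhibits a support for every remaining value. Second, we take the consistency theorem out of the proof for CPBuild. That proof needs only that pruning loses no solution, and that it continues while the lower bounds violate a constraint.

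Section 2 fixes the terminology. Section 3 treats the propagator, and Section 4 treats CPBuild. To keep the account self-contained, Section 4 also proves the two standard facts about trees that Moore and Prosser take from the literature. Section 5 notes what the proof gives for variants of the model.

## 2. Background

We recall what is needed about propagation and about species trees.

### 2.1 Constraints and Propagation

Each variable $x$ has a finite integer domain, with least value $x.\mathrm{lb}$ and greatest value $x.\mathrm{ub}$. Its *range* is the integer interval $[x.\mathrm{lb},x.\mathrm{ub}]$. An *interval domain* is a domain equal to its range. The following notions are standard (Bessière, 2006).

**Definition 1.** *A* support *of a constraint is a satisfying tuple whose entries lie in the ranges of their variables. The constraint is* bounds(Z)-consistent, *or BC(Z), if both bounds of every variable occur in supports. It is* generalized arc-consistent, *or GAC, if every value of every variable occurs in a satisfying tuple drawn from the domains.*

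Thus GAC implies BC(Z). The instruction $x.\mathrm{lb}\leftarrow t$ deletes the values of $x$ below $t$, and $x.\mathrm{ub}\leftarrow t$ deletes those above $t$. A pruning step is *safe* if it deletes no value that currently occurs in a support of its constraint. Safe steps preserve all solutions.

A solver raises a *min event* when a lower bound changes, a *max event* when an upper bound changes, and a *fix event* when a domain becomes a singleton. It begins with min and max events pending on every variable, and passes each event to the constraints on that variable. It *fails* as soon as a domain is empty. Otherwise it stops when no events remain, which we call a *fixed point*.

### 2.2 Species Trees and Supertrees

Our trees are rooted, their leaves are distinct species, and each internal node has at least two children. We write $\mathrm{mrca}(a,b)$ for the most recent common ancestor of $a$ and $b$. A tree *realises the triple* $(ab)c$ if $\mathrm{mrca}(a,b)$ is strictly below $\mathrm{mrca}(a,c)=\mathrm{mrca}(b,c)$. It *realises the fan* $(abc)$ if these three nodes coincide. Any two of the three nodes lie on a common path from the root, so these conditions can be read from their depths.

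To *restrict* a tree to a set of leaves, take the smallest subtree connecting them and suppress the nodes with one child. This preserves the triples and fans on those leaves. A tree $U$ *displays* $T$ if its restriction to the leaves of $T$ is $T$. In particular, multifurcations must be preserved. A *supertree* of a forest $F$ is a tree on the species of $F$ that displays each member of $F$.

## 3. The Ultrametric Constraint

We state the constraint and its propagator, prove the propagator correct, and then pass from three variables to a matrix.

### 3.1 Earlier Work on the Constraint

**Definition 2.** *The constraint* Um-3$(x,y,z)$ *holds when the minimum of $x,y,z$ is attained at least twice.*

Equivalently, no entry is smaller than both of the others:

$$x\ge\min(y,z),\qquad y\ge\min(x,z),\qquad z\ge\min(x,y). \tag{1}$$

This is the usual ultrametric inequality with the order reversed. Gent et al. (2003) posted the constraint as a disjunction of four cases. Moore and Prosser (2008) observed that common toolkits prune this disjunction weakly, and replaced it with the constant-time propagator of Figure 1.

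```
LBFix
    name the variables S, M, L so that S.lb ≤ M.lb ≤ L.lb
    if S.lb < M.lb then S.lb ← M.lb

UBFix
    name the variables S, M, L so that S.ub ≤ M.ub ≤ L.ub
    if S.ub < M.ub then
        if the ranges of S and L are disjoint then M.ub ← S.ub
        else if the ranges of S and M are disjoint then L.ub ← S.ub

Min or fix handler:  LBFix; then UBFix, unless a domain is empty
Max handler:         UBFix
```

Figure 1: The propagator UM-3-BCZ of Moore and Prosser. Ties are broken arbitrarily.

### 3.2 Correctness of the Propagator

**Lemma 1.** *LBFix and UBFix are safe on arbitrary domains.*

*Proof.* In LBFix, (1) shows that every support has $S\ge\min(M,L)\ge M.\mathrm{lb}$.

In UBFix, $S$ has the least upper bound, so a range disjoint from that of $S$ lies wholly above it. The variable with that range cannot attain the minimum. Hence in every support the remaining variable equals $S$, and is at most $S.\mathrm{ub}$. □

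The next theorem, together with Lemma 1, gives Theorem 1 of Moore and Prosser.

**Theorem 1.**

1. *On interval domains, one run of the min or fix handler either empties a domain or makes* Um-3 *GAC, and hence BC(Z). The same is true of the max handler if no lower bound has changed since the constraint was BC(Z).*
2. *On arbitrary domains,* Um-3 *is BC(Z) at any fixed point of the propagator.*

*Proof.* For part 1, suppose that LBFix empties no domain. It leaves the two least lower bounds equal, so we can name the variables to have

$$x\in[a,p],\qquad y\in[a,q],\qquad z\in[b,r],\qquad\text{where } a\le b \text{ and } p\le q .$$

All of the tuples

$$(t,t,s)\qquad\text{with } a\le t\le\min(p,b) \text{ and } b\le s\le r \tag{2}$$

are supports. Now compare $p$ with $b$.

**Case $p\ge b$.** All three domains contain $b$, so UBFix changes nothing. The tuples (2) cover all values of $z$, and the values of $x$ and $y$ up to $b$. Any larger value is supported by setting the other two variables to $b$.

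**Case $p<b$.** The domain of $x$ meets that of $y$ and misses that of $z$. If $p<q$, then UBFix takes $S=x$ and lowers $y.\mathrm{ub}$ to $p$. If $p=q$, it changes nothing. So the final domains are $[a,p]$, $[a,p]$ and $[b,r]$, and the tuples (2) cover every value.

For the max handler, note that LBFix reads only lower bounds and, being safe, does nothing in a BC(Z) state. It therefore still does nothing while those lower bounds are unchanged, and the max handler has the same effect as the min handler.

For part 2, at a fixed point each procedure has been run, without effect, since the last change to any bound that it reads. The procedures read nothing but bounds, so they also have no effect when each domain is replaced by its range. By part 1, every value in these ranges occurs in a support. □

On domains with holes it is necessary to process the propagator's own events, as part 2 does. One run of the min handler takes $\{1,3\},\{2,4\},\{5\}$ to $\{3\},\{2\},\{5\}$, and failure is detected only on the resulting min event. In CPBuild all domains are intervals.

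### 3.3 Entailment

Suppose that a run as in Theorem 1(1) succeeds and leaves two singleton domains. By GAC, every value of the third variable completes them to a satisfying tuple. No safe step can then prune these domains or any non-empty subdomains. This is Moore and Prosser's entailment condition, obtained for interval domains with no further cases.

### 3.4 The Matrix Constraint

A symmetric $n\times n$ matrix $M$ with zero diagonal is *ultrametric* if Um-3$(M_{ij},M_{ik},M_{jk})$ holds for all distinct $i,j,k$. The propagator UM-Matrix-BCZ represents these constraints without storing them. On an event at $M_{ij}$ it visits $(M_{ij},M_{ik},M_{jk})$ for each $k\ne i,j$. There it runs the max handler, preceded by the min handler if the event is a min or fix event. Each event costs $O(n)$ time.

## 4. Supertree Construction

CPBuild turns trees into triples and fans, turns these into constraints on a matrix, and propagates. We take the three stages in order. Theorem 1 is not used.

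### 4.1 Breaking Trees into Triples and Fans

The first stage comes from the imperative approach of Ng and Wormald (1996). The *hard breakup* of a tree repeats the following step until at most two leaves remain. Choose a deepest internal node $v$, so that all its children are leaves.

- If $v$ has exactly two children $a$ and $c$, choose a leaf $b$ at or below a sibling of $v$, and output $(ac)b$.
- Otherwise choose a child $c$ of $v$, and output $(abc)$ for each pair $a,b$ of its other children.

Then restrict the tree to the leaves other than $c$. For a tree with $m$ leaves, the whole breakup takes $O(m^3)$ time.

**Lemma 2.** *A tree $U$ containing the species of $T$ displays $T$ if and only if it realises every triple and fan in the hard breakup of $T$.*

*Proof.* Each output is realised by $T$, and so by any tree displaying $T$.

For the converse, restrict $U$ to the leaves of $T$. We show that $U=T$ by induction on the number of leaves, the case of at most two being trivial. Let $c$ be the first leaf removed. By induction, removing $c$ from $U$ and from $T$ gives the same tree $W$. So $U$ is obtained by attaching $c$ to $W$ at some point $p$, which is an internal node, a new node on an edge, or a new node above the root.

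If the first step outputs $(ac)b$, then $\mathrm{mrca}(a,b)$ is the parent of $a$ in $W$, and the triple forces $p$ to subdivide the edge into $a$. If it outputs fans, they give $\mathrm{mrca}(a,c)=v$ for every child $a$ of $v$ in $W$. Then $p$ is at or below $v$ but subdivides no edge leaving $v$. These edges all end in leaves, so $p=v$. In both cases $c$ is attached where it is in $T$. □

### 4.2 The Constraint Encoding

Let $R$ be a set of triples and fans on the species $1,\dots,n$, where $n\ge2$. The model of Gent et al. (2003) has a variable $M_{ij}=M_{ji}$ with domain $[1,n-1]$ for each pair $i\ne j$. It requires $M$ to be ultrametric, and it requires

$$M_{ij}>M_{ik}=M_{jk}\ \text{ for } (ij)k\in R,\qquad M_{ij}=M_{ik}=M_{jk}\ \text{ for } (ijk)\in R. \tag{3}$$

The following is the classical correspondence between ultrametrics and nested partitions (Johnson, 1967; Gusfield, 1997).

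**Lemma 3.** *The model has a solution if and only if some tree on the $n$ species realises $R$. Any solution can be converted to such a tree in $O(n^3)$ time and $O(n^2)$ space.*

*Proof.* Given a tree realising $R$, let $M_{ij}$ count the nodes on the path from the root to $\mathrm{mrca}(i,j)$. There are at most $n-1$ internal nodes, so $M_{ij}\in[1,n-1]$. The higher of $\mathrm{mrca}(i,k)$ and $\mathrm{mrca}(j,k)$ is an ancestor of both $i$ and $j$, so $M_{ij}\ge\min(M_{ik},M_{jk})$. The constraints (3) hold by definition.

Given a solution, for $1\le h\le n$ write $i\sim_h j$ when $i=j$ or $M_{ij}\ge h$. By (1), this is an equivalence relation. It has one class for $h=1$, becomes finer as $h$ grows, and has singleton classes for $h=n$. Make each class of $\sim_h$ a node at level $h$, and for $h>1$ let its parent be the class of $\sim_{h-1}$ that contains it. Then $\mathrm{mrca}(i,j)$ is at level $M_{ij}$, so (3) says that the triples and fans of $R$ are realised. Suppressing the nodes with one child preserves this. Each of the $n$ levels has at most $n$ nodes and is found in $O(n^2)$ time. □

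### 4.3 Solving the Encoding by Propagation

The constraints (3) are conjunctions of inequalities $u\ge v+\delta$ with $\delta\in\{0,1\}$. The usual bounds propagator for such an inequality deletes the values of $u$ below $v.\mathrm{lb}+\delta$ and the values of $v$ above $u.\mathrm{ub}-\delta$. Both steps are safe. Figure 2 gives the complete algorithm.

```
CPBuild(F)
1   R ← the set of triples and fans from the hard breakups of the trees in F
2   create the matrix M; post UM-Matrix-BCZ and the constraints (3)
3   propagate; fail if a domain becomes empty
4   return the tree of the matrix of lower bounds
```

Figure 2: The algorithm CPBuild of Moore and Prosser.

Moore and Prosser derive its correctness from BC(Z). They also point out that the model belongs to the min-closed class of Jeavons and Cooper (1995), for which consistency decides satisfiability. Either route requires knowing that the propagator achieves consistency.

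We use instead the familiar method of solving monotone inequalities by moving a bound whenever an inequality is violated (see Hochbaum & Naor, 1994). The inequalities below are, up to sign, the max-atoms of Bezem, Nieuwenhuis, and Rodríguez-Carbonell (2008). Fomin, Golovach, and More (2026, Proposition 5) use the same kind of iteration to fit an ultrametric between given thresholds, a problem studied by Farach, Kannan, and Warnow (1995). What we need is that CPBuild already carries out this method on its lower bounds.

**Theorem 2.** *Let $R$ be any set of triples and fans on $n\ge2$ species. Lines 2–4 of CPBuild return a tree realising $R$ if there is one, and fail otherwise. They use no search, $O(n^4)$ time, and $O(n^2)$ space beyond the storage of the constraints (3). Consequently CPBuild solves the supertree problem in polynomial time.*

*Proof.* By (1) and (3), the model is a conjunction of inequalities

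$$u\ge\min(v,w)+\delta,\qquad \delta\in\{0,1\}, \tag{4}$$

where $v$ and $w$ may be the same variable. If the lower bounds violate one of them, then its propagator raises $u.\mathrm{lb}$. For (1) this is exactly the test in LBFix, and for (3) it is the rule stated above. At a fixed point, every such test has been made since the last change to the lower bounds involved. *So at a fixed point the lower bounds are a solution.*

Every pruning step is safe, by Lemma 1 and the remark on (3). *So if a domain becomes empty, there is no solution.*

Lemma 3 turns these two statements into the claim about $R$. By Lemma 2, the trees realising the set $R$ of line 1 are precisely the supertrees of $F$. Termination and the resource bounds are proved next. □

#### 4.3.1 Time and Space

Each of the $\binom n2$ domains shrinks at most $n-1$ times, so there are $O(n^3)$ events. An event at $M_{ij}$ concerns $n-2$ sets $\{i,j,k\}$. Each of these carries one Um-3 constraint and at most four members of $R$, namely three triples and one fan. An event therefore costs $O(n)$, and propagation costs $O(n^4)$.

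The domains remain intervals, so each is stored as two integers. A pending event is stored at most once for each variable and event type. This takes $O(n^2)$ space. Line 2 takes $O(n^2+|R|)=O(n^3)$ time, line 4 is covered by Lemma 3, and line 1 is polynomial in the size of $F$.

## 5. Variants of the Model

The proof of Theorem 2 uses nothing about UBFix except that it is safe. Since no solution is ever lost, the final lower bounds form the entrywise least solution. Omitting UBFix therefore does not change the output of CPBuild.

The proof also permits side constraints of the form (4), and constant bounds on the entries of $M$. These include the relative divergence dates $M_{cd}<M_{ab}$ considered by Moore and Prosser. Each side constraint is woken $O(n)$ times. With $s$ of them, propagation finds the least solution of the enlarged model, or shows that there is none, in $O(n^4+sn)$ time.

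Finally, the set $R$ in Theorem 2 is arbitrary. If line 1 uses Moore and Prosser's *soft* breakup, which outputs no fans, then CPBuild returns a tree realising the triples produced whenever one exists. Such a tree need not preserve the multifurcations of the input.

## 6. Conclusion

Once LBFix has run on interval domains, two of the variables share the least lower bound. Either all three domains then have a common value and nothing more can be pruned, or those two variables must be equal and UBFix gives them the same domain. This dichotomy replaces the original case analysis, and on interval domains it strengthens BC(Z) to GAC. Supertree construction needs less still: the pruning is safe, and it cannot reach a fixed point until the lower bounds describe a tree.
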